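\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}

\title{Finite Memory Forces Discounting for\\ Continuous, Stationary, Compensatory Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A categorizer automaton determines, with finite memory, the bin that contains the payoff of an infinite execution. Such automata were recently constructed for discounted sums with an integer discount factor. We prove a converse that assumes no formula for the payoff. Consider any payoff that is continuous, stationary, and compensatory (it is not constant, and the next step alone never separates better futures from worse ones). If one generic threshold can be decided with finite memory and a clock, then the payoff is an increasing transform of a discounted sum. The same conclusion follows if finite memory and a clock suffice to maximize threshold probabilities in Markov decision processes. Finite memory thus replaces the separability axiom in Koopmans's derivation of discounted utility. The resulting discount factor $d$ is a uniquely determined algebraic integer, and it is a Pisot number if $d<2$. Hence $1/d<0.755$, and the exact bound is attained. The representation extends to continuous compensatory payoffs that move among $k$ mutually reachable preference orders. For these the effective horizon $1/(d-1)$ is $\mathcal O(k)$, which is tight.
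\end{abstract}

\section{Introduction}

Quantitative synthesis and planning rank the infinite executions of a system by a payoff function. When finite automata can compare payoffs, numerical objectives become $\omega$-regular ones, and the standard algorithms apply. \citet{BCV22} introduced \emph{comparator automata}, which compare the payoffs of two executions. \citet{BGRRV26} introduced \emph{categorizer automata}, which place the payoff of one execution in one of $n$ bins using a number of states linear in $n$. They used them to compute optimal finite-memory policies for step utilities in Markov decision processes (MDPs).

The main constructions in both papers concern the discounted sum $\sum_{i\ge0} r_i d^{-i}$ with an \emph{integer} $d$. Each step then counts at most half as much as the one before, whereas applications often use $1/d=0.99$. \citet{BGRRV26} close by pointing to this restriction as an obstacle. Yet the discounted sum is only one way of valuing a stream of outcomes. Any recursion
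\begin{equation}\label{eq:recursive}
f(ax)=\varphi_a(f(x))
\end{equation}
with strictly increasing contractions $\varphi_a$ defines a continuous payoff that is \emph{stationary}, meaning that the past does not affect the ranking of futures. The maps $\varphi_a$ may be nonlinear and may contract at different rates. One could hope that this much larger family contains patient payoffs to which the automata-theoretic method applies. This is a concrete form of the question of \citet[Ch.~4]{Bansal20}: which payoffs have comparator automata?

We answer it for continuous stationary payoffs that are \emph{compensatory}. This condition excludes constant payoffs, and payoffs for which the letters fall into two classes such that the class of the next letter outweighs everything that follows. We allow automata to consult a clock, so that arbitrary real thresholds make sense.

Our main result, Theorem~\ref{thm:main}, is that within this class finite memory leaves only discounted sums. Suppose that one generic threshold has a clocked categorizer automaton. Then a single change of scale turns all the maps in~\eqref{eq:recursive} into $t\mapsto r(a)+t/d$, with a common $d$. It follows that every binning has a clocked categorizer automaton of linear size, and that the payoff has an ordinary comparator automaton.

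Theorem~\ref{thm:factor} shows that $d$ is an algebraic integer and is at least $1.3247\ldots$, a bound that is attained. Both theorems also cover payoffs whose ranking of futures moves among $k$ mutually reachable orders. These turn out to be discounted sums of the rewards of a $k$-state machine, with effective horizon $\mathcal O(k)$.

\paragraph{Applications}
The result constrains optimal policies, however they are computed. For the same class of payoffs, finite memory and a clock suffice to maximize every threshold probability in every MDP exactly when the conditions of Theorem~\ref{thm:main} hold (Theorem~\ref{thm:mdp}). One consequence needs only continuity and stationarity. If such policies always exist, then three good steps followed by bad steps forever are strictly preferred to three bad steps followed by good steps forever (Corollary~\ref{cor:three}).

\paragraph{Related Work}
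\citet{Koopmans60} derived recursions of the form~\eqref{eq:recursive} from postulates that include continuity and stationarity. He obtained discounted sums by adding separability across time. \citet{Bowling23} derive discounted rewards from axioms on preferences over lotteries. \citet{Kozachinskiy21} shows that a continuous payoff whose \emph{expectation} always has memoryless optimal policies is a sum with letter-dependent discounts. In each case additivity comes from a separability or linearity assumption. Apart from continuity, our hypotheses involve only the order on executions and a bound on memory. Games in which an automaton specifies that order are studied by \citet{BGR25}.

When the payoff is already known to be a discounted sum, the role of Pisot numbers is well established \citep{Frougny92,BF94,AK13,Feng16,CCMP22}. In that setting our two finiteness conditions correspond to the weak separation and finite type conditions of fractal geometry \citep{Zerner96,NW01}. \citet[Thm.~1.11]{Feng16} proved that the first implies the second for affine maps of equal slope whose images cover an interval. Our contribution is to \emph{derive} the affine form and the common slope. We borrow the use of a maximal configuration from \citet{FL09} and \citet{Feng16}, and the construction of a limit measure from \citet{Patterson76}. Changing scale to obtain a constant slope goes back, for a single interval map, to \citet{Parry66}.

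\section{Payoffs That Admit Categorizer Automata}

This section defines clocked categorizer automata (Definition~\ref{def:cat}), states the representation theorem (Theorem~\ref{thm:main}) and the restrictions on the discount factor (Theorem~\ref{thm:factor}), and proves both.

\subsection{Preliminaries}

\paragraph{Words and Numbers}
Let $\Sigma$ be a finite alphabet. We use $u,v,w$ for finite words and $x,y,z$ for infinite ones. An infinite word is \emph{disjunctive} if every finite word occurs in it. A uniformly random word is disjunctive almost surely. For a real $d>1$ and a finite or bounded infinite real sequence, let $\DS_d(r_0r_1\cdots)=\sum_i r_id^{-i}$.

A real algebraic integer $d>1$ is a \emph{Pisot number} if its other conjugates have modulus less than $1$, and a \emph{Perron number} if they have modulus less than $d$. We use two published results.
\begin{itemize}
\item The least Pisot number is the real root $\rho=1.3247\ldots$ of $\rho^3=\rho+1$ \citep{Siegel44}.
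\item If $1<D<2$ and $D$ is not a Pisot number, then
\[
Y(D)=\Big\{\textstyle\sum_{i=0}^{N}\epsilon_iD^i \;\Big|\; N\ge0,\ \epsilon_i\in\{-1,0,1\}\Big\}
\]
is dense in $\R$ \citep[Thm.~1.2]{Feng16}.
\end{itemize}

\paragraph{Payoffs}
A \emph{payoff} is a function $f:\Sigma^\omega\to\R$. Continuity refers to the product topology. After a finite word $u$, the payoff ranks futures by
\[
x\preceq_u y\iff f(ux)\le f(uy).
\]
The \emph{index} of $f$ is the number of distinct relations $\preceq_u$, and $f$ is \emph{stationary} if its index is $1$. Since $\preceq_u$ and $a$ determine $\preceq_{ua}$, these relations are the states of a deterministic transition system $\mathcal T_f=(Q,\Sigma,q_0,\delta)$. We call $f$ \emph{recurrent} if $\mathcal T_f$ is finite and strongly connected. Stationary payoffs are recurrent.

We call $f$ \emph{compensatory} if, for every $u$, it is not constant on $u\Sigma^\omega$, and there is no partition of $\Sigma$ into nonempty sets $\Sigma^-,\Sigma^+$ such that
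\[
f(uax)<f(uby)\qquad\text{for all } a\in\Sigma^-,\ b\in\Sigma^+,\ x,y\in\Sigma^\omega .
\]
For example, $\DS_d$ on the alphabet $\{-\mu,\dots,\mu\}$ is compensatory exactly when $d\le2\mu+1$.

\subsection{Clocked Categorizer Automata and Discounted Representations}

A \emph{binning} is a partition of $\R$ into finitely many intervals $I_1,\dots,I_n$. Its endpoints may be arbitrary reals.

\begin{definition}[Clocked categorizer automaton]\label{def:cat}
A \emph{clocked categorizer automaton} for $f$ and $I_1,\dots,I_n$ has a finite state set, an initial state, a deterministic transition function for each time step, and sets of states $F_1,\dots,F_n$. Its run on $x$ must visit $F_i$ infinitely often if and only if $f(x)\in I_i$.
\end{definition}

If the transitions do not depend on time, this is the notion of \citet{BGRRV26}. The dependence on time need not be computable, as for automata with advice \citep{KRSZ12}. Following \citet{BCV22}, we say that $f$ has a \emph{comparator automaton} if $\{(x,y)\mid f(x)\ge f(y)\}$ is an $\omega$-regular language over $\Sigma\times\Sigma$.

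For $r:Q\times\Sigma\to\R$, let $r(x)$ be the sequence of rewards along the run of $\mathcal T_f$ on $x$, and likewise for finite words. If $f$ is stationary, $r$ simply assigns a reward to each letter.

\begin{definition}[Discounted representation]
A \emph{discounted representation} of $f$ consists of a real $d>1$, rewards $r:Q\times\Sigma\to\R$, and a continuous strictly increasing $h:f(\Sigma^\omega)\to\R$ such that
\[
h(f(x))=\DS_d(r(x))\qquad\text{for all }x\in\Sigma^\omega.
\]
The \emph{offset} of two words $u,v$ of length $\ell$ is $d^{\ell}\big(\DS_d(r(v))-\DS_d(r(u))\big)$. It is \emph{active} if $f(u\Sigma^\omega)$ and $f(v\Sigma^\omega)$ intersect. The representation has \emph{finite type} if the set of all active offsets is finite.
\end{definition}

\begin{theorem}\label{thm:main}
For a continuous, recurrent, compensatory payoff $f$, the following are equivalent.
\begin{enumerate}
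\item[(i)] For some disjunctive word $z$, the binning $(-\infty,f(z)),\,[f(z),\infty)$ has a clocked categorizer automaton.
\item[(ii)] Every binning with $n$ bins has a clocked categorizer automaton with $\mathcal O(n)$ states, where the constant depends only on $f$.
\item[(iii)] $f$ has a comparator automaton.
\item[(iv)] $f$ has a discounted representation of finite type.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:factor}
Let $f$ be a continuous, recurrent, compensatory payoff of index $k$ that satisfies (i)--(iv).
\begin{enumerate}
\item[(a)] All discounted representations of $f$ have the same $d$, and $h$ is unique up to an increasing affine map.
\item[(b)] Some power of $d$ is a Perron number, and the rewards can be chosen in $\Z[d]$.
\item[(c)] $d^{3k}>\rho$, so $1/(d-1)=\mathcal O(k)$. If $k=1$, then $d\ge2$ or $d$ is a Pisot number, so $d\ge\rho$.
\end{enumerate}
\end{theorem}

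The next proposition shows that these restrictions are sharp. Its first part is classical. It and the two corollaries below are proved in the supplementary material.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[P1] A discounted representation with finitely many states, Pisot $d$, and rewards in $\Z[d]$ has finite type. In particular, $k=1$ and $d=\rho$ occur in Theorem~\ref{thm:factor}.
\item[P2] For every $k$, the factor $d=2^{1/k}$ occurs with index $k$.
\item[P3] Every Perron number has a power that occurs with index $1$.
\end{enumerate}
\end{proposition}

For stationary payoffs that will accept one bad step in exchange for good steps forever, the classification is fully explicit.

\begin{corollary}\label{cor:patient}
Let $f$ be continuous, stationary, and nonconstant. Suppose that $f(ab^\omega)>f(ba^\omega)$ for all letters with $f(a^\omega)<f(b^\omega)$. Then each of (i)--(iv) holds if and only if $f$ has a discounted representation with a Pisot factor $d<2$ and rewards in $\Z[d]$.
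\end{corollary}

For comparator automata, recurrence holds automatically after a suitable prefix.

\begin{corollary}\label{cor:eventual}
Let $f$ be a continuous compensatory payoff with a comparator automaton. Every finite word has an extension $v$ such that $x\mapsto f(vx)$ has a discounted representation of finite type.
\end{corollary}

\paragraph{The Role of the Hypotheses}
In a stationary discounted sum, the ranking of $ax$ and $cx$ does not depend on $x$. Define two payoffs on $\{a,b,c\}$ by~\eqref{eq:recursive}, using
\[
(\varphi_a,\varphi_b,\varphi_c)(t)=\Big(\frac t3,\frac{t+2}3,\frac{t+4}{27}\Big)
\qquad\text{and}\qquad
(\varphi_a,\varphi_b,\varphi_c)(t)=\Big(\frac t2,\frac{t+1}2,\frac{t+1}{5}\Big).
\]
Both satisfy $f(aa^\omega)<f(ca^\omega)$ and $f(ab^\omega)>f(cb^\omega)$, so neither has a discounted representation.

In the first, words with different first letters have payoffs at least $1/27$ apart. Two words can therefore be compared by reading four letters from their first difference, which gives a comparator automaton. So compensation cannot be dropped.

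The second is compensatory, and the maps $\varphi_a^{-1},\varphi_b^{-1},\varphi_c^{-1}$ have integer coefficients. A rational threshold thus has finitely many iterated preimages in $[0,1]$, and these are the states of a categorizer automaton, together with two sinks. So rational thresholds cannot replace the generic threshold in (i).

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a continuous, recurrent, compensatory payoff $f$ of index $k$. Constants below may depend on $f$.

\paragraph{High-Level Idea}
After a prefix, a threshold becomes a new threshold for the continuation, called its gap value. Finite memory bounds the number of gap values that can occur at one time. Prepending a word to a threshold can only add gap values. Hence, on an interval $J$ where their number is maximal, prepending a word adds none, and all copies of $J$ have the same fine structure.

We use this to count the payoffs obtained by prepending $\ell$ letters to a fixed word. The growth rate of the count is $d$, and the limiting distribution of these payoffs is the scale $h$. On every copy of $J$, prepending a letter divides mass by exactly $d$. A density argument shows that the copies of $J$ carry all the mass.

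\paragraph{Intervals and Gap Values}

\begin{lemma}\label{lem:interval}
Every set $f(u\Sigma^\omega)$ is a compact interval with more than one point.
\end{lemma}
\begin{proof}
The set is compact and has more than one point. Suppose that $t$ lies between two of its points but does not belong to it. By uniform continuity, there is a longest extension $v$ of $u$ such that $f(v\Sigma^\omega)$ has points on both sides of $t$. Each $f(va\Sigma^\omega)$ then lies on one side of $t$, and both sides occur. This gives a partition of $\Sigma$ that compensation forbids.
\end{proof}

For each state $q$ choose a word $u_q$ leading to it, with $u_{q_0}$ empty, and put $X_q=f(u_q\Sigma^\omega)$. Let $X$ be the \emph{disjoint} union of the intervals $X_q$, and let $X^\circ$ be $X$ without their endpoints.

A \emph{path} $\alpha$ is a state $q$ together with a word $w$. It has length $|\alpha|=|w|$ and ends at $q'=\delta(q,w)$. An \emph{edge} is a path of length one. Define
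\[
\varphi_\alpha:X_{q'}\to X_q,\qquad \varphi_\alpha\big(f(u_{q'}x)\big)=f(u_qwx).
\]
Since $\preceq_{u_qw}$ equals $\preceq_{u_{q'}}$, this map is well defined and strictly increasing. By Lemma~\ref{lem:interval} its image $X_\alpha$ is an interval, so it is a homeomorphism onto $X_\alpha$. We have $\varphi_{\alpha\beta}=\varphi_\alpha\circ\varphi_\beta$, and we call $X_\alpha$ an interval of \emph{level} $|\alpha|$.

We use the following facts throughout. For each $j$, the intervals $X_{\alpha\beta}$ with $|\beta|=j$ cover $X_\alpha$. Diameters tend to $0$ uniformly with the level, so every nonempty open subset of $X$ contains some $X_\alpha$. Finally, any path can be extended to end at any given state using fewer than $k$ edges.

The \emph{gap values} of $t\in X$ at time $\ell$ form the set
\[
R_\ell(t)=\{s\in X^\circ\mid \varphi_\alpha(s)=t\text{ for some path $\alpha$ of length }\ell\}.
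\]
Whenever $\varphi_\gamma(t)$ is defined,
\begin{equation}\label{eq:mono}
R_\ell(t)\subseteq R_{|\gamma|+\ell}(\varphi_\gamma(t)).
\end{equation}
We say that $f$ has \emph{bounded width} if $|R_\ell(t)|$ is bounded over all $\ell$ and $t$. We regard a payoff $f(z)$ as a point of $X_{q_0}$.

\begin{lemma}\label{lem:width}
If $z$ is disjunctive and $\sup_\ell|R_\ell(f(z))|<\infty$, then $f$ has bounded width. In particular, each of (i) and (iii) implies bounded width.
\end{lemma}
\begin{proof}
The run on $z$ traverses every path $\beta$. Indeed, by strong connectivity we can build a word whose run from \emph{every} state traverses $\beta$, by treating the starting states one after another. This word occurs in $z$.

Let $K$ bound the numbers $|R_\ell(f(z))|$. For each $\ell$ the set $\{t\mid |R_\ell(t)|>K\}$ is open, because the maps $\varphi_\alpha^{-1}$ are continuous and $X^\circ$ is open. If it is nonempty, it contains some $X_\beta$. Write the run on $z$ as $\gamma\beta\cdots$. Then $f(z)=\varphi_\gamma(t)$ for some $t\in X_\beta$, and~\eqref{eq:mono} contradicts the choice of $K$.

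For the second claim, let $s<s'$ be points of $R_\ell(f(z))$ in the same $X_q$, arising from words $u$ and $v$ of length $\ell$. Choose $x$ with $f(u_qx)=s$. Then $f(ux)=f(z)>f(vx)$. Under (i), the words $u$ and $v$ must lead to different states. Under (iii), the pairs formed by $u$ and by $v$ with the length-$\ell$ prefix of $z$ have different residuals in the comparator language, and an $\omega$-regular language has finitely many residuals. In either case $|R_\ell(f(z))|$ is bounded.
\end{proof}

\paragraph{An Interval of Maximal Width}
Assume from now on that $f$ has bounded width. We derive (iv) in the next five lemmas.

Let $K\ge1$ be the maximum of $|R_\ell(t)|$. Suppose it is attained at time $m$ and at a point of $X_{q_*}$, by paths $\alpha_1,\dots,\alpha_K$. Choose an open interval $J\subseteq X^\circ$ around that point on which the maps $\psi_i=\varphi_{\alpha_i}^{-1}$ are defined and take pairwise distinct values in $X^\circ$.

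\begin{lemma}\label{lem:saturated}
Let $\gamma$ be a path ending at $q_*$.
\begin{enumerate}
\item[P1] $R_{|\gamma|+m}(\varphi_\gamma(t))=\{\psi_1(t),\dots,\psi_K(t)\}$ for every $t\in J$.
\item[P2] If $|\alpha|\le|\gamma|$ and $\varphi_\gamma(J)$ meets $X_\alpha$, then there are an index $i$ and a path $\beta$ with $|\alpha\beta|=|\gamma|+m$ such that $\varphi_\gamma=\varphi_{\alpha\beta}\circ\psi_i$ on all of $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
P1 follows from~\eqref{eq:mono} and the maximality of $K$.

For P2, the open interval $\varphi_\gamma(J)$ shares infinitely many points with $X_\alpha$. So it meets the interior of some $X_{\alpha\beta}$ of level $|\gamma|+m$. Let $U$ be the nonempty open set of $t\in J$ for which $\varphi_\gamma(t)$ lies in that interior. Let
\[
J_i=\{t\in J\mid \varphi_{\alpha\beta}(\psi_i(t))=\varphi_\gamma(t)\},
\]
taken to be empty if $\psi_i$ does not map into the domain of $\varphi_{\alpha\beta}$. The sets $J_i$ are closed in $J$ and pairwise disjoint, and by P1 their union is $U$. Hence each is also open. Since $J$ is connected, one of them equals $J$.
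\end{proof}

\paragraph{Counting Payoffs}
Let $G$ be the union of the intervals $\varphi_\gamma(J)$ over all paths $\gamma$ ending at $q_*$. It is open and dense in $X$. Each $\psi_i^{-1}(G)$ is therefore open and dense in $J$, so we may fix $c\in J$ with $\psi_i(c)\in G$ for all $i$. For $s\in X^\circ$ let
\[
\Omega_\ell(s)=\{\varphi_\alpha(s)\mid |\alpha|=\ell\text{ and $\varphi_\alpha(s)$ is defined}\}\subseteq X^\circ .
\]
Write $\Omega_\ell=\Omega_\ell(c)$ and $N_\ell=|\Omega_\ell|\ge1$. There are $k|\Sigma|$ edges, so $N_{\ell+1}\le k|\Sigma|N_\ell$.

\begin{lemma}\label{lem:count}
There is a constant $C$ such that, for all $\ell,j\ge0$ and all paths $\alpha$ of length $\ell$,
\[
|\Omega_{\ell+j}\cap X_\alpha|\le CN_j\qquad\text{and}\qquad N_{\ell+j}\le CN_\ell N_j.
\]
\end{lemma}
\begin{proof}
Group the paths $\gamma$ of length $j$ ending at $q_*$ by the point $\varphi_\gamma(c)$. Apply P2 of Lemma~\ref{lem:saturated} with one member of a group in the role of $\alpha$. It shows that the members of the group have at most $K|\Sigma|^m$ different restrictions to $J$. Hence $|\Omega_j(s)|\le K|\Sigma|^mN_j$ for every $s\in J$.

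Write $\psi_i(c)=\varphi_{\gamma_i}(s_i)$ with $s_i\in J$. Then $\Omega_{j+m}(\psi_i(c))\subseteq\Omega_{j+m+|\gamma_i|}(s_i)$, so this set has $\mathcal O(N_j)$ points. By P2, every point of $\Omega_{\ell+j}\cap X_\alpha$ is the image under $\varphi_\alpha$ of a point of some $\Omega_{j+m}(\psi_i(c))$. This proves the first bound.

For the second, take a minimal cover of $X$ by intervals of level $\ell$. No point lies in three of them. Each contains a point of $\Omega_{\ell+i}$ for some $i<k$, obtained by extending its path to $q_*$. So the cover has at most $2\sum_{i<k}N_{\ell+i}=\mathcal O(N_\ell)$ members. Sum the first bound over them.
\end{proof}

\paragraph{The Scale}
The sequence $CN_\ell$ is submultiplicative. By Fekete's lemma, the limit $d=\lim_\ell N_\ell^{1/\ell}\ge1$ exists and $CN_\ell\ge d^\ell$. For $0<\tau<1/d$, define a probability measure on $X$ by
\[
\nu_\tau(E)=\frac1{Z(\tau)}\sum_{\ell\ge0}\tau^\ell\,|\Omega_\ell\cap E|,
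\qquad Z(\tau)=\sum_{\ell\ge0}\tau^\ell N_\ell .
\]
We have $Z(\tau)\to\infty$ as $\tau\uparrow1/d$. Since $X$ is compact, $\nu_\tau$ converges weakly to a probability measure $\nu$ along some sequence $\tau\uparrow1/d$.

\begin{lemma}\label{lem:measure}
\leavevmode
\begin{enumerate}
\item[P1] $\nu(\varphi_\alpha(E))\ge d^{-|\alpha|}\nu(E)$ for every Borel subset $E$ of the domain of $\varphi_\alpha$.
\item[P2] Equality holds in P1 if $E\subseteq J$.
\item[P3] $d>1$, the measure $\nu$ has no atoms, and $0<\nu(X_\alpha)\le Cd^{-|\alpha|}$ for every $\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
The injection $\varphi_\alpha$ sends points of $\Omega_\ell$ to points of $\Omega_{\ell+|\alpha|}$. So $\nu_\tau$ dominates $\tau^{|\alpha|}$ times the image under $\varphi_\alpha$ of the restriction of $\nu_\tau$ to its domain. That domain is open and closed in $X$, so the inequality passes to weak limits. This proves P1.

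For P2, note that a point $t$ lies in $\Omega_{\ell+j}$ exactly when $R_\ell(t)$ meets $\Omega_j$. Apply P1 of Lemma~\ref{lem:saturated} to the empty path and to $\alpha$. For $t\in J$ and $j\ge0$ this gives
\[
t\in\Omega_{m+j}\iff\varphi_\alpha(t)\in\Omega_{|\alpha|+m+j}.
\]
Thus, for every continuous $g$ with compact support in $\varphi_\alpha(J)$,
\[
\int g\,\mathrm d\nu_\tau=\tau^{|\alpha|}\int_J g\circ\varphi_\alpha\,\mathrm d\nu_\tau+\mathcal O(1/Z(\tau)),
\]
where the error comes from finitely many initial terms. Taking limits proves P2.

For P3, strong connectivity and P1 give $\nu(X_q)>0$ for every $q$. So $\nu(X_\alpha)\ge d^{-|\alpha|}\min_q\nu(X_q)>0$. There are arbitrarily many pairwise disjoint intervals $X_\alpha$, which excludes $d=1$. Lemma~\ref{lem:count} gives $\limsup\nu_\tau(X_\alpha)\le Cd^{-|\alpha|}$. For every $\ell$, each point has an open neighborhood in $X$ covered by two intervals of level $\ell$. Its $\nu$-mass is therefore at most $2Cd^{-\ell}$, so there are no atoms. The boundary of $X_\alpha$ is then null, and $\nu(X_\alpha)=\lim\nu_\tau(X_\alpha)\le Cd^{-|\alpha|}$.
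\end{proof}

By P3, the map $h_q(t)=\nu([\min X_q,t])$ is an increasing homeomorphism from $X_q$ onto $[0,L_q]$, where $L_q=\nu(X_q)$. We now identify $X_q$ with $[0,L_q]$ through $h_q$, so that $\nu$ becomes Lebesgue measure.

\begin{lemma}\label{lem:affine}
For every edge $e$ there is a real $r(e)$ such that $\varphi_e(t)=r(e)+t/d$.
\end{lemma}
\begin{proof}
Let $e$ end at $q$. For a path $\gamma$ from $q$ to $q_*$, apply P2 of Lemma~\ref{lem:measure} to $\gamma$ and to $e\gamma$. This gives
\begin{equation}\label{eq:scale}
\nu(\varphi_e(E))=\nu(E)/d
\end{equation}
for Borel sets $E\subseteq\varphi_\gamma(J)$. By countable additivity, \eqref{eq:scale} holds for all Borel $E\subseteq G\cap X_q$.

Let $E_0=X_q\setminus G$. A point of $\varphi_e(E_0)$ lies in intervals $X_{e\alpha}$ of every positive level. Extend $\alpha$ to $q_*$ by a path $\beta$ with $|\beta|<k$. Then $\varphi_{e\alpha\beta}(J)$ is contained in $X_{e\alpha}$, is disjoint from $\varphi_e(E_0)$, and has measure
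\[
d^{-|e\alpha\beta|}\nu(J)\ \ge\ \frac{\nu(J)}{Cd^{k}}\,\nu(X_{e\alpha}).
\]
The factor $\nu(J)/(Cd^k)$ is positive and independent of $\alpha$. So no point of $\varphi_e(E_0)$ is a density point of that set. By the Lebesgue density theorem it is null, and by P1 of Lemma~\ref{lem:measure} so is $E_0$. Hence~\eqref{eq:scale} holds for every Borel $E\subseteq X_q$. Taking $E=[0,t]$ gives $\varphi_e(t)-\varphi_e(0)=t/d$.
\end{proof}

Iterating Lemma~\ref{lem:affine} along the run on $x$ gives $h_{q_0}(f(x))=\DS_d(r(x))$, which is a discounted representation.

\paragraph{Finitely Many Offsets}
Now that the maps are affine, we can adapt the proof of \citet[Thm.~1.11]{Feng16}. For paths $\alpha,\beta$ of length $\ell$ from the same state, call $d^\ell(\varphi_\beta(0)-\varphi_\alpha(0))$ their \emph{offset} and $d^\ell\nu(X_\alpha\cap X_\beta)$ their \emph{overlap}. For paths from $q_0$, this is the offset defined earlier.

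\begin{lemma}\label{lem:finite}
The pairs $\alpha,\beta$ with $X_\alpha\cap X_\beta\ne\emptyset$ have only finitely many different offsets.
\end{lemma}
\begin{proof}
If the overlap is $0$, the offset is $\pm L_q$ for some $q$.

Fix $\eta>0$ and suppose that the overlap is at least $\eta$. There is a path $\gamma$ ending at $q_*$, of length bounded in terms of $\eta$, such that $X_{\beta\gamma}\subseteq X_\alpha$. To find it, take a short enough interval containing the midpoint of $X_\alpha\cap X_\beta$ and extend its path to $q_*$. By P2 of Lemma~\ref{lem:saturated}, $\varphi_{\beta\gamma}(c)=\varphi_{\alpha\gamma'}(\psi_i(c))$ for some $i$ and some $\gamma'$ of length $|\gamma|+m$. The offset is then $\varphi_{\gamma'}(\psi_i(c))-\varphi_\gamma(c)$, which leaves finitely many possibilities.

It remains to bound the positive overlaps away from $0$. Choose $\eta_0>0$ smaller than every $L_q/d$, and smaller than every nonzero distance between an endpoint of a level-one interval and an endpoint of the $X_q$ containing it. Let $\alpha e,\beta e'$ have positive overlap. If $\alpha,\beta$ have overlap at least $\eta_0$, then by the previous paragraph the overlap of $\alpha e,\beta e'$ belongs to a fixed finite set.

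Otherwise neither of $X_\alpha,X_\beta$ contains the other, so we may assume that their intersection is $[\min X_\beta,\max X_\alpha]$. Both $X_{\alpha e}$ and $X_{\beta e'}$ meet this interval and are longer than it. The choice of $\eta_0$ forces $\max X_{\alpha e}=\max X_\alpha$ and $\min X_{\beta e'}=\min X_\beta$. So the intersection is unchanged, and the overlap is multiplied by $d$. Empty paths have overlap $L_q>\eta_0$, and induction on the length gives a positive lower bound.
\end{proof}

We have shown that bounded width implies (iv). By Lemma~\ref{lem:width}, so do (i) and (iii).

\paragraph{The Automata}
Since (ii) implies (i), it remains to derive (ii) and (iii) from (iv). Let $\Gamma$ be the set of active offsets.

For (iii), an automaton stores the two states of $\mathcal T_f$ and the offset of the two prefixes read. These data determine their own next values, and also the relative position of the two intervals of possible payoffs. Once the intervals are disjoint, the automaton enters an accepting or a rejecting sink. If that never happens, the payoffs are equal and it accepts.

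For (ii), we follow the encoding of \citet{BGRRV26}, which stores information about one endpoint only. Let $t_1<t_2<\cdots$ be the at most $n-1$ endpoints. For fixed $\ell$ and $j$, any two words $u$ of length $\ell$ with $t_j\in f(u\Sigma^\omega)$ have an active offset. So $\DS_d(r(u))$ takes at most $|\Gamma|$ values on these words, and we number them.

If $f(u\Sigma^\omega)$ contains an endpoint, the state after $u$ records the least such $j$, the state of $\mathcal T_f$, and the number of $\DS_d(r(u))$. Together with the time, this determines the function $x\mapsto f(ux)$, and hence the next transition. Otherwise the state is a sink naming the bin that contains $f(u\Sigma^\omega)$.

If $f(x)$ is not an endpoint, the run reaches the sink of its bin. If $f(x)=t_j$, the run eventually records $j$ forever. Let $F_i$ consist of the sink of $I_i$ and the states that record an endpoint belonging to $I_i$. There are at most $n(k|\Gamma|+1)$ states. This proves Theorem~\ref{thm:main}.

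\subsection{Proof of Theorem~\ref{thm:factor}}

We keep the coordinates $X_q=[0,L_q]$ and the representation just constructed.

\begin{lemma}\label{lem:zoom}
Suppose that $H:X\to\R$ satisfies $H(\varphi_e(t))=b_e+H(t)/d$ for all edges $e$, with constants $b_e$. If $H$ is differentiable at one point of $X^\circ$, then it is affine on every $X_q$, with a common slope.
\end{lemma}
\begin{proof}
Let $t_0$ be that point. Choose arbitrarily long paths $\alpha$ with $t_0\in X_\alpha$, all ending at the same state $q$. For $s,s'\in X_q$,
\[
H(s)-H(s')=d^{|\alpha|}\big(H(\varphi_\alpha(s))-H(\varphi_\alpha(s'))\big)\longrightarrow H'(t_0)(s-s').
\]
So $H$ is affine on $X_q$. A path from $q$ to any other state transfers the slope to that state.
\end{proof}

\paragraph{Uniqueness}
Let $(d',r',h')$ be another discounted representation. Its discounted sums from the state $q$ represent the order $\preceq_{u_q}$. They define a continuous $H$, strictly increasing on each $X_q$, with $H(\varphi_e(t))=r'(e)+H(t)/d'$. A minimal cover of $X$ by intervals of level $\ell$ covers no point three times. Measuring lengths in the two scales shows that its size is both $\Theta(d^\ell)$ and $\Theta(d'^\ell)$. So $d=d'$. A monotone function is differentiable almost everywhere, and Lemma~\ref{lem:zoom} gives (a).

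\paragraph{Algebraicity}
Let $E_\ell$ be the set of endpoints of the intervals of level $\ell$, so that $E_\ell\subseteq E_{\ell+1}$. Two consecutive points of $E_\ell$ in the same $X_q$ lie in a common interval of level $\ell$, and they are endpoints of intervals that meet it. By Lemma~\ref{lem:finite}, their distance is $d^{-\ell}\lambda_i$ for one of finitely many positive numbers $\lambda_i$. List only those that occur.

Subdividing one occurrence of $\lambda_i$ at the next level gives $d\lambda_i=\sum_jM_{ij}\lambda_j$ with integers $M_{ij}\ge0$. Since the eigenvector is positive, $d$ is the spectral radius of $M$. Every conjugate of $d$ is an eigenvalue of $M$. By Perron--Frobenius theory, those of modulus $d$ are $d$ times a root of unity. So a power of $d$ is a Perron number.

Let $V$ be the $\Q(d)$-span of the $\lambda_i$. It is also the span of the points of $\bigcup_\ell E_\ell$. Choose a nonzero $\Q(d)$-linear map $\pi:V\to\Q(d)$. Summing over consecutive points shows that $\pi$ is Lipschitz on $X_q\cap\bigcup_\ell E_\ell$, with constant $\max_i|\pi(\lambda_i)|/\lambda_i$. It therefore extends to a function $H$ that is Lipschitz on each $X_q$ and satisfies $H(\varphi_e(t))=\pi(r(e))+H(t)/d$. By Lemma~\ref{lem:zoom}, $H(t)=\kappa t$ for a constant $\kappa$, and $\kappa\ne0$ because $\pi\ne0$. Since $r(e)=\varphi_e(0)\in E_1$, we get $\kappa r(e)\in\Q(d)$. Rescaling by $|\kappa|$ and clearing denominators gives (b).

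\paragraph{Lower Bound}
We first find two closed paths at $q_0$ that have the same length $\ell<3k$ and different maps. If $k=1$, take two letters with different rewards, so that $\ell=1$.

In general, take a closed path $\alpha$ at $q_0$ with $1\le|\alpha|\le k$, and let $t_0$ be the fixed point of $\varphi_\alpha$. We claim that some closed path $\beta$ at $q_0$ with $|\beta|<2k$ does not fix $t_0$. Suppose otherwise. For each state $q$, choose shortest paths $\gamma_q$ from $q_0$ to $q$ and $\gamma'_q$ back, and put $s_q=\varphi_{\gamma'_q}(t_0)$. For an edge $e$ from $q$ to $q'$, both $\gamma_q\gamma'_q$ and $\gamma_qe\gamma'_{q'}$ fix $t_0$. Hence $\varphi_e(s_{q'})=s_q$. Then $t_0\in X_\gamma$ for every path $\gamma$ from $q_0$, so $f$ is constant, a contradiction. The paths $\alpha\beta$ and $\beta\alpha$ now have the same length and different values at $t_0$.

Let $D=d^\ell$. The two maps have slope $1/D$ and differ by a constant $\Delta\ne0$. Concatenations of equally many of the two paths realize every offset in $\Delta D\cdot Y(D)$, and those of modulus at most $L_{q_0}$ are active. Finite type implies that $Y(D)$ is not dense. By Feng's theorem, $D\ge2$ or $D$ is a Pisot number. By Siegel's theorem, $D\ge\rho$. This proves (c).

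\section{Application: The Memory of Optimal Policies in MDPs}

A payoff could conceivably have no categorizer automata and still admit simple optimal policies. We show that this does not happen for the payoffs of Theorem~\ref{thm:main}.

\subsection{Preliminaries}

\paragraph{MDPs and Policies}
An MDP over $\Sigma$ has finitely many states and actions, and an initial state. Each state has at least one enabled action, and each enabled action gives a probability distribution on pairs of an emitted letter and a next state. The payoff of a play is $f$ of the word it emits.

A \emph{clocked finite-memory policy} has finitely many memory states. It chooses its action as a function of the time, the memory state, and the current state of the MDP. It then updates its memory as a function of these and the emitted letter. A policy is \emph{optimal for $t$} if it maximizes $\Pr[f\ge t]$ among all policies, including randomized and history-dependent ones.

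\subsection{Problem Statement and Overview}

We ask for which payoffs a clocked finite-memory policy is always optimal.

\begin{theorem}\label{thm:mdp}
Let $f$ be continuous, recurrent, and compensatory.
\begin{enumerate}
\item[(a)] If $f$ has a discounted representation of finite type, then every MDP and every real threshold admit an optimal clocked finite-memory policy. Its number of memory states is bounded in terms of $f$ alone.
\item[(b)] Otherwise, there is one MDP $\mathcal M_f$ such that, for every disjunctive word $z$, no clocked finite-memory policy in $\mathcal M_f$ is optimal for $f(z)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:three}
Let $f$ be continuous and stationary. Suppose that $f$ has a comparator automaton, or that every MDP and real threshold admit an optimal clocked finite-memory policy. Then for all letters $a,b$,
\[
f(a^\omega)<f(b^\omega)\quad\Longrightarrow\quad f(aaa\,b^\omega)<f(bbb\,a^\omega).
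\]
The statement is false with two steps in place of three.
\end{corollary}
\begin{proof}
Both hypotheses pass to the restriction of $f$ to $\{a,b\}^\omega$. If this restriction is not compensatory, then by stationarity $f(ax)<f(by)$ for all $x,y\in\{a,b\}^\omega$, and we are done. Otherwise Theorems~\ref{thm:main}--\ref{thm:mdp} give a representation with $r(a)<r(b)$ and $d\ge\rho$. The difference $f(b^ja^\omega)-f(a^jb^\omega)$ has the sign of $1-2d^{-j}$, and $\rho^3>2$. Since $\rho^2<2$, the payoff $\DS_\rho$ on $\{0,1\}$ is a counterexample for two steps.
\end{proof}

\paragraph{High-Level Idea}
The MDP $\mathcal M_f$ emits random letters and, at a random time, offers a choice between a sure outcome and a gamble. The correct choice compares the current gap value with one of finitely many numbers. Further letters magnify the difference between any two gap values until one of these comparisons separates them. An optimal policy must therefore remember the gap value exactly.

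\subsection{Proof of Theorem~\ref{thm:mdp}}

\paragraph{Upper Bound}
Take the automaton constructed above for the bins $(-\infty,t)$ and $[t,\infty)$. We have $f(x)\ge t$ exactly when its run avoids the lower sink. For each triple of a time, an MDP state, and an automaton state, let $V$ be the supremum probability of avoiding that sink. Then $V$ is the maximum over actions of the expected value of $V$ after one step.

Let the policy always choose a maximizing action, using the automaton as its memory. Under this policy $V$ is a martingale with values in $[0,1]$, and it vanishes at the lower sink. So the probability of avoiding the sink for $\ell$ steps is at least the initial value of $V$, for every $\ell$. This proves (a).

\paragraph{The Test MDP}
We use the intervals $X_\alpha$ in their original coordinates, which do not require bounded width. For each $q$, choose an edge $e$ from $q$ with $\max X_e=\max X_q$. Following the chosen edges gives an ultimately periodic word $x_q^+$ with $f(u_qx_q^+)=\max X_q$. Define $x_q^-$ for the minimum in the same way.

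The MDP $\mathcal M_f$ has the states of $\mathcal T_f$, one test state for each edge, and finitely many states that emit these ultimately periodic words. It starts at $q_0$. In a state $q$ it emits a uniformly random letter $a$. It then moves with probability $1/2$ to $\delta(q,a)$, and otherwise to the test state of a uniformly random edge leaving $\delta(q,a)$. The test state of $e=(q,b)$ has two actions:
\begin{itemize}
\item $\mathsf{safe}$ emits the word $b\,x^+_{\delta(q,b)}$, whose value in $X_q$ is $\max X_e$;
\item $\mathsf{gamble}$ emits $x_q^+$ or $x_q^-$, each with probability $1/2$.
\end{itemize}

Fix a threshold $t\in X_{q_0}$. Suppose that the test state of $e$ is reached after a path $\alpha$ with $\varphi_\alpha(s)=t$, where $s\in(\min X_q,\max X_q]$. Then $\mathsf{gamble}$ succeeds with probability $1/2$. The action $\mathsf{safe}$ succeeds with probability $1$ if $s\le\max X_e$, and with probability $0$ otherwise. Every such history has a positive probability that does not depend on the policy, and a play contains at most one decision. So an optimal policy chooses $\mathsf{safe}$ there exactly when $s\le\max X_e$.

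\paragraph{Lower Bound}
Let $s<s'$ be points of $R_\ell(t)$ in the same $X_q$, arising from words $u$ and $v$ of length $\ell$. Take a longest path $\beta$ from $q$ with $s,s'\in(\min X_\beta,\max X_\beta]$. It exists because the empty path qualifies and diameters tend to $0$.

The half-open intervals $(\min X_{\beta e},\max X_{\beta e}]$ cover $(\min X_\beta,\max X_\beta]$. Choose $e$ whose interval contains $s$. By the maximality of $\beta$, we have $s'>\max X_{\beta e}$. Now continue both $u$ and $v$ along $\beta$ into the test state of $e$. An optimal policy must choose $\mathsf{safe}$ in the first case and $\mathsf{gamble}$ in the second. Its memory states after $u$ and $v$ are therefore different.

Thus an optimal clocked policy with $M$ memory states forces $|R_\ell(t)|\le kM$ for all $\ell$. If $t=f(z)$ with $z$ disjunctive, Lemma~\ref{lem:width} gives bounded width, and hence a representation of finite type. This proves (b).

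\section{Conclusion}

Among continuous, recurrent, compensatory payoffs, three finiteness properties coincide: clocked categorizer automata, comparator automata, and optimal clocked finite-memory policies for thresholds. They hold exactly for the increasing transforms of discounted sums of finite type. Within this class, a nonlinear payoff cannot make the method more patient. An effective horizon $T$ requires $\Omega(T)$ different rankings of the future, and that many suffice.

Two questions remain open. For stationary payoffs we have determined the possible discount factors exactly below $2$, but only up to powers above $2$. Also, our theorems need a generic threshold, and automata for rational thresholds alone do not force discounting. We do not classify the payoffs with that weaker property, nor the individual rational thresholds asked about by \citet{BGRRV26}.

\begin{thebibliography}{99}

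\bibitem[Akiyama and Komornik(2013)]{AK13}
Akiyama, S.; and Komornik, V. 2013. Discrete spectra and Pisot numbers. \emph{J. Number Theory}, 133: 375--390.

\bibitem[Bansal(2020)]{Bansal20}
Bansal, S. 2020. \emph{Automata-Based Quantitative Verification}. Ph.D. thesis, Rice University. arXiv:2010.02055.

\bibitem[Bansal, Chaudhuri, and Vardi(2022)]{BCV22}
Bansal, S.; Chaudhuri, S.; and Vardi, M.~Y. 2022. Comparator automata in quantitative verification. \emph{Log. Methods Comput. Sci.}, 18.

\bibitem[Berend and Frougny(1994)]{BF94}
Berend, D.; and Frougny, C. 1994. Computability by finite automata and Pisot bases. \emph{Math. Systems Theory}, 27: 275--282.

\bibitem[Bertrand et~al.(2026)]{BGRRV26}
Bertrand, N.; Ghorpade, P.; Rajasekaran, S.; Rubin, S.; and Vardi, M.~Y. 2026. Categorizer automata for discounted-sum payoffs. arXiv:2608.26763.

\bibitem[Bowling et~al.(2023)]{Bowling23}
Bowling, M.; Martin, J.~D.; Abel, D.; and Dabney, W. 2023. Settling the reward hypothesis. In \emph{ICML}.

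\bibitem[Bruy\`ere, Grandmont, and Raskin(2025)]{BGR25}
Bruy\`ere, V.; Grandmont, C.; and Raskin, J.-F. 2025. Games with $\omega$-automatic preference relations. arXiv:2503.04759.

\bibitem[Charlier et~al.(2022)]{CCMP22}
Charlier, \'E.; Cisternino, C.; Mas\'akov\'a, Z.; and Pelantov\'a, E. 2022. Spectrum, algebraicity and normalization in alternate bases. arXiv:2202.03718.

\bibitem[Feng(2016)]{Feng16}
Feng, D.-J. 2016. On the topology of polynomials with bounded integer coefficients. \emph{J. Eur. Math. Soc.}, 18: 181--193. arXiv:1109.1407.

\bibitem[Feng and Lau(2009)]{FL09}
Feng, D.-J.; and Lau, K.-S. 2009. Multifractal formalism for self-similar measures with weak separation condition. \emph{J. Math. Pures Appl.}, 92: 407--428.

\bibitem[Frougny(1992)]{Frougny92}
Frougny, C. 1992. Representations of numbers and finite automata. \emph{Math. Systems Theory}, 25: 37--60.

\bibitem[Koopmans(1960)]{Koopmans60}
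Koopmans, T.~C. 1960. Stationary ordinal utility and impatience. \emph{Econometrica}, 28: 287--309.

\bibitem[Kozachinskiy(2021)]{Kozachinskiy21}
Kozachinskiy, A. 2021. Continuous positional payoffs. In \emph{CONCUR}.

\bibitem[Kruckman et~al.(2012)]{KRSZ12}
Kruckman, A.; Rubin, S.; Sheridan, J.; and Zax, B. 2012. A Myhill--Nerode theorem for automata with advice. In \emph{GandALF}.

\bibitem[Lind(1984)]{Lind84}
Lind, D.~A. 1984. The entropies of topological Markov shifts and a related class of algebraic integers. \emph{Ergodic Theory Dynam. Systems}, 4: 283--300.

\bibitem[Marcus and Monteil(2006)]{MM06}
Marcus, S.; and Monteil, T. 2006. Quasiperiodic infinite words: multi-scale case and dynamical properties. Preprint.

\bibitem[Ngai and Wang(2001)]{NW01}
Ngai, S.-M.; and Wang, Y. 2001. Hausdorff dimension of self-similar sets with overlaps. \emph{J. London Math. Soc.}, 63: 655--672.

\bibitem[Parry(1966)]{Parry66}
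Parry, W. 1966. Symbolic dynamics and transformations of the unit interval. \emph{Trans. Amer. Math. Soc.}, 122: 368--378.

\bibitem[Patterson(1976)]{Patterson76}
Patterson, S.~J. 1976. The limit set of a Fuchsian group. \emph{Acta Math.}, 136: 241--273.

\bibitem[Siegel(1944)]{Siegel44}
Siegel, C.~L. 1944. Algebraic integers whose conjugates lie in the unit circle. \emph{Duke Math. J.}, 11: 597--602.

\bibitem[Zerner(1996)]{Zerner96}
Zerner, M.~P.~W. 1996. Weak separation properties for self-similar sets. \emph{Proc. Amer. Math. Soc.}, 124: 3529--3539.

\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{Sharpness}

We use the converse of Lemma~\ref{lem:interval}. If $f$ is continuous and every $f(u\Sigma^\omega)$ is an interval with more than one point, then $f$ is compensatory, since a forbidden partition would split that interval into two disjoint compact sets.

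\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\textsf{P1}. Active offsets lie in $\Z[d]$ and are bounded. Their other conjugates are bounded by a convergent geometric series. A number field contains finitely many algebraic integers with all conjugates below a given bound. The payoff $\DS_\rho$ on $\{0,1\}$ is stationary, and it is compensatory because $\rho<2$.

\medskip\noindent\textsf{P2}. On $\Sigma=\{0,1\}$, let $f(x_0x_1\cdots)=\sum_i x_i2^{-\lfloor i/k\rfloor}$. The order $\preceq_u$ depends only on $|u|\bmod k$. Different residues give different numbers of leading positions of equal weight, so $\mathcal T_f$ is a cycle of length $k$. Each weight is at most the sum of the later ones, so every $f(u\Sigma^\omega)$ is an interval. Reading blocks of $k$ letters turns $f$ into a discounted sum with factor $2$ and integer rewards, which has a comparator automaton. Finally, $f$ has a representation with $d=2^{1/k}$, in which the letter $a$ at residue $j$ earns $a\,d^{j}$.

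\medskip\noindent\textsf{P3}. We combine a cone argument of \citet{Lind84} with words that are covered by occurrences of one factor at every scale \citep{MM06}.

Let $\lambda$ be a Perron number of degree $g$. Embed $\Z[\lambda]$ as a lattice in $\R\times\R^{g-1}$, where the first coordinate is the number itself and the others are given by its remaining conjugates. Put $s=3g-1$. Let $v_1,\dots,v_{2g-2}$ be the standard basis vectors of $\R^{g-1}$ and their negatives, and let $v_i=0$ for the other $i\in\{0,\dots,s\}$. For large $N$, choose lattice points
\[
\xi_i=N(3^{-i},v_i)+\mathcal O(1)\qquad(0\le i\le s),
\]
with $\xi_{i-1}=3\xi_i+\lambda^{s-i}$ for $2g\le i\le s$. These relations ensure that the $\xi_i$ generate the lattice. So do $\zeta_0=\xi_0$ and $\zeta_i=\xi_0-\xi_i$ for $1\le i\le s$. Fix $N$ so large that $\xi_{i-1}>2\xi_i>0$ as real numbers, and that $(1,0)$ is interior to the cone spanned by the $\zeta_i$.

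Let $S$ be the additive monoid generated by the $\zeta_i$. Every lattice point of the cone is an element of $S$ plus one of finitely many remainders, and each remainder is a difference of elements of $S$. Hence $S$ contains a translate of the set of lattice points of the cone. Since $\lambda$ is a Perron number, for positive $\xi\in\Z[\lambda]$ the direction of $\lambda^p\xi$ tends to $(1,0)$. Thus $\lambda^p\xi\in\xi_0+S$ for all large $p$.

We now form words of tiles, each tile having a positive real length. Let $W_s$ be one tile of length $\xi_s$. Let $W_{i-1}=W_ic_iW_i$, where $c_i$ is a new tile of length $\xi_{i-1}-2\xi_i$. Every $W_i$ is both a prefix and a suffix of $W=W_0$. Put $B_0=W$, and for $i\ge1$ let $B_i$ be $W$ without its suffix $W_i$. Then $B_i$ has length $\zeta_i$.

Take $d=\lambda^p$ with $p$ large. For each tile $c$, choose a concatenation $\sigma(c)$ of blocks $B_i$ that ends with $B_0$ and is $d$ times as long as $c$. Extend $\sigma$ to words. Backward induction shows that an occurrence of $W$ starts at each block of $\sigma(W)$. These occurrences cover $\sigma(W)$. Let $p_1,p_2,\dots$ be their positions, measured by length.

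Give the letter $j$ the reward $p_j/d$, and let $f$ be the resulting discounted sum. The images of $[0,\xi_0]$ under the maps $t\mapsto(p_j+t)/d$ have union $[0,\xi_0]$. So this interval is the range of $f$, and $f$ is compensatory. By induction, $d^{|u|}\DS_d(r(u))$ is the position of an occurrence of $W$ in $\sigma^{|u|}(W)$. An active offset is the displacement between two occurrences that overlap or touch. Up to sign it is the length of a prefix of $W$, so there are finitely many.
\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:patient}]
Let $x=ax'$ minimize $f$. If $f(x')>f(x)$, then stationarity would give $f(x)=f(ax')>f(ax)$. So $f(x')=f(x)$, and hence $f(a^jx)=f(x)$ for all $j$. By continuity, $a^\omega$ minimizes $f$. Likewise some $b^\omega$ maximizes $f$, and $f(a^\omega)<f(b^\omega)$.

A partition forbidden by compensation would have $a\in\Sigma^-$ and $b\in\Sigma^+$, contradicting $f(ab^\omega)>f(ba^\omega)$. So $f$ is compensatory, and Theorems~\ref{thm:main} and~\ref{thm:factor} apply. In a discounted representation, the same inequality says that $d<2$. This gives one direction, and P1 of Proposition~\ref{prop:sharp} gives the other.
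\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eventual}]
The relation $\preceq_u$ is determined by the residual of the comparator language after $(u,u)$. So $\mathcal T_f$ is finite. Extend the given word to a word $v$ that reaches a bottom strongly connected component. The payoff $x\mapsto f(vx)$ is continuous, recurrent, and compensatory, and it has a comparator automaton. Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
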